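# A dimension gap between probability flow and reparameterization gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio (LR) and reparameterization (RP) gradients are special cases of the probability flow estimators characterized by Parmas and Sugiyama (2021), who asked whether generalized reparameterizations already exhaust this class. We show that they do not, and that the loss grows with the dimension $d$. For Gaussians with precision matrix $I+\theta\theta^T$, a simple flow has variance at most 1 on all 1-Lipschitz objectives. Every generalized reparameterization, with any importance sampling distribution, has worst-case variance of order at least $d$, the same order as LR. No Gaussian family has a gap of larger order. We also characterize when the gap occurs for a Gaussian prior updated by a likelihood $\ell(\theta\cdot x)$. A dimension-free flow always exists, whereas a dimension-free reparameterization exists exactly when $\ell$ is a mixture of exponentials.

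## 1 INTRODUCTION

Variational inference and reinforcement learning rely on Monte Carlo estimates of $\nabla_\theta\mathbb E_{p(x;\theta)}[\phi(x)]$, where $x\in\mathbb R^d$ and $\theta\in\mathbb R^k$. The LR estimator multiplies $\phi(x)$ by $\nabla_\theta\log p$. The RP estimator differentiates through a sampler $x=g(\epsilon;\theta)$ (Kingma and Welling, 2014; Rezende et al., 2014). In the generalized RP (GRP) estimator, the law of $\epsilon$ may also depend on $\theta$ (Ruiz et al., 2016).

Parmas and Sugiyama (2021) proved that, under a decay condition, every unbiased single-sample estimator that is linear in $\phi(x)$ and $\nabla\phi(x)$ has the form

$$
E_{\theta_i}=\frac pq\,u_i\cdot\nabla\phi+\frac1q\Big(\nabla_x\cdot(p\,u_i)+\partial_{\theta_i}p\Big)\phi,\qquad x\sim q,\tag{1}
$$

for some flow fields $u_1,\dots,u_k$. They left open whether all such estimators are GRP estimators, and pointed out that one map $g$ would have to produce all $k$ fields simultaneously.

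For a smooth invertible $g$, equality of mixed partial derivatives forces $\partial_{\theta_i}u_j+(u_i\cdot\nabla_x)u_j$ to be symmetric in $i$ and $j$. Some flows therefore do not come from such a map. This observation says nothing about accuracy, since a different $g$, extra noise variables or a better $q$ might do just as well.

Can a flow be much more accurate than *every* reparameterization? We give three results.

(i) For $\mathcal N(0,(I+\theta\theta^T)^{-1})$, a flow beats every GRP estimator by a factor of order $d$, even on an arbitrarily small ball around $\theta=0$ (Thm. 2). This is the rank-one precision family of Rezende et al. (2014), with its diagonal part fixed.

(ii) For posteriors proportional to $\mathcal N(x;0,I)\,\ell(\theta\cdot x)$, the best GRP variance is either bounded or of order $d$, and we determine which case occurs (Thm. 3).

(iii) The largest possible gap over all Gaussian families is of order $\min(k,d)$ (Thm. 4).

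The lower bounds share one principle, explained in Sec. 3: an accurate reparameterization can add noise along a direction that varies with $\theta$, but cannot remove it.

## 2 PRELIMINARIES

Sec. 2.1 defines the estimators and the accuracy criterion. Sec. 2.2 eliminates the importance sampling distribution from the problem. Sec. 2.3 discusses earlier work, and Sec. 2.4 gives the inequality on which the lower bounds rest.

### 2.1 Setup

**Definition 1 (Generalized reparameterization).** A GRP consists of a $\sigma$-finite noise space and measurable functions $w(\epsilon;\theta)\ge0$ and $g(\epsilon;\theta)\in\mathbb R^d$, both $C^1$ in $\theta$. For each $\theta$, $w$ is a probability density, and $\epsilon\sim w$ implies $g\sim p(\cdot\,;\theta)$. The estimator is

$$
E=\frac{w\,(D_\theta g)^T\nabla\phi(g)+\phi(g)\nabla_\theta w}{q(\epsilon)},\qquad\epsilon\sim q,\tag{2}
$$

where $q$ is any density that is positive wherever the numerator is nonzero. The estimator is an *ordinary RP* if $w$ does not depend on $\theta$ and $q=w$.

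The map $g$ may be nonlinear and non-invertible, and the noise may have any dimension. The pair $(w,g)$ is chosen without knowledge of $\phi$, but $q$ in Eq. (2) may depend on both $\theta$ and $\phi$. Taking $g=\epsilon$ and $q=w=p$ gives LR.

**Problem statement.** *Given a parameter set $\Theta$, compare the smallest values of*

$$
V(\Theta)=\sup_{\theta\in\Theta}\ \sup\Big\{\mathbb E_q|E|^2:\ \phi\text{ is 1-Lipschitz},\ \mathbb E_{p(x;\theta)}[\phi]=0\Big\}
$$

*attainable by flow estimators and by GRP estimators.*

Here $|\cdot|$ is the Euclidean norm. Centering $\phi$ gives each estimator the exact mean as a baseline. Our lower bounds for Eq. (2) use only affine objectives. Their true gradient is zero in Thm. 2 and bounded independently of $d$ in Thm. 3, so the conclusions hold for the variance as well as the second moment.

We write $S_r=\{\theta:|\theta|=r\}$. For a unit vector $v$, let $\Pi=I-vv^T$. For functions on the unit sphere, $\nabla$ and $D$ denote tangential derivatives. The symbols $\mathbb E_v$ and $\mathbb E_a$ denote averages over independent uniform unit vectors.

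### 2.2 Importance Sampling

Let $k=d$, and suppose that $p(\cdot\,;rv)$ has mean $mv$ for a scalar $m$ independent of $v$. Given a GRP, define for each $\epsilon$ the weighted position

$$
G(v)=w(\epsilon;rv)\,\big(g(\epsilon;rv)-mv\big).
$$

Fix unit vectors $v$ and $a$, and apply Eq. (2) at $\theta=rv$ to $\phi(x)=a\cdot(x-mv)$. The product rule gives

$$
DG(v)^Ta=r\,q\,\Pi E-m\,w\,\Pi a.
$$

Since $\mathbb E_q|E|\le(\mathbb E_q|E|^2)^{1/2}$, we obtain

$$
\int|DG(v)^Ta|\,\mathrm d\epsilon\le B:=r\sqrt{V(S_r)}+|m|\qquad\text{for all unit }v,a.\tag{3}
$$

The left-hand side does not involve $q$. Arguments based on Eq. (3) therefore cover all importance sampling distributions at once.

### 2.3 Prior Work on the Difference between Flows and Reparameterizations

**Flow estimators:** Jankowiak and Obermeyer (2018) derived pathwise estimators from the transport equation, and compared the optimal transport flow for Gaussians with the Cholesky RP. Jankowiak and Karaletsos (2019) studied further linear flows for Gaussians, and the flow in Thm. 2 is of this kind. Wu et al. (2019) proposed an objective-dependent velocity field and argued that existing GRP frameworks do not produce it. These works compare particular estimators, and do not give a lower bound over all samplers.

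**Simultaneous couplings:** An ordinary RP couples all members of a family at once. Lavenant (2019, 2023) showed that, with several parameters, the energy of an optimal flow need not be attained by a superposition of maps. Li and Anantharam (2019) showed that no simultaneous coupling of all distributions on $\mathbb R^2$ is within a constant factor of the pairwise optimal transport costs.

These criteria measure the distance that samples move. For Gaussians, the symmetric square root is within a factor of 2 of the optimal squared distance (Araki and Yamagami, 1981; see also Eq. (12)), so squared transport cost cannot reveal a growing gap. Gradient variance also depends on the *direction* of the movement, which is what we exploit.

**Concentration of measure:** Applying a Poincaré inequality twice, to show that a function is nearly affine or nearly Gaussian, is a known technique (Chatterjee, 2009; Bobkov et al., 2017). We use an $L^1$ version in which a vector field takes the place of the gradient.

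### 2.4 Calculus on the Sphere

Let $Z\sim\mathcal N(0,I_d)$, $M=\mathbb E|Z|$ and $\kappa=\kappa_d=\mathbb E_v|v_1|$. We use the standard facts

$$
\sqrt{d-1}\le M\le\sqrt d,\qquad\kappa M=\sqrt{2/\pi},\qquad\kappa\le d^{-1/2},\qquad\kappa_{d-1}\kappa_d=\frac2{\pi(d-1)}.
$$

The next inequality is classical. The proof is the Maurey–Pisier rotation argument (Pisier, 1986).

**Theorem 1 ($L^1$ Poincaré inequality).** *If $d\ge5$ and $f$ is $C^1$ on the unit sphere of $\mathbb R^d$, then*

$$
\mathbb E_v|f-\mathbb E_vf|\le2\kappa\,\mathbb E_v|\nabla f|.
$$

*Proof.* Join two independent uniform points $v,v'$ by their shortest arc. Its mean length is $\pi/2$. Given the length, the point at any fixed fraction of the arc is uniform, and the direction of the arc there is a uniform unit tangent vector. Hence

$$
\mathbb E_v|f-\mathbb E_vf|\le\mathbb E|f(v)-f(v')|\le\tfrac\pi2\kappa_{d-1}\,\mathbb E_v|\nabla f|.
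$$

Since $\kappa^2\ge2/(\pi d)$, we have $\frac\pi2\kappa_{d-1}=\frac1{(d-1)\kappa}\le\frac{\pi d}{2(d-1)}\kappa\le2\kappa$. ∎

## 3 AN "ADDED NOISE" VIEW OF REPARAMETERIZATION

Suppose that we want to modify a standard Gaussian sample $z$ along a direction $v$, and then differentiate with respect to $v$.

**Adding noise:** To widen the distribution, take $g=z+\zeta v$ with an independent scalar $\zeta$. Turning $v$ toward $e$ moves the sample along $e$. Different parameters move the sample in orthogonal directions, so the $d-1$ components of the estimator have total squared size at most $\zeta^2$.

**Removing noise:** To narrow the distribution by a factor $\sigma<1$, take $g=z-(1-\sigma)(v\cdot z)v$. Turning $v$ toward $e$ now changes the coefficient $v\cdot z$ at rate $e\cdot z$. All $d-1$ parameters move the sample along the same direction $v$, and an objective with gradient $v$ collects a variance of order $d$.

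Could a more elaborate sampler avoid this? The following lemma shows that every accurate sampler behaves like the first example.

**Lemma 1 (Rigidity).** *Let $d\ge5$, and let $G$ be a $C^1$ map from the unit sphere to $\mathbb R^d$. Put*

$$
\bar G=\mathbb E_vG,\qquad c=\mathbb E_v[v\cdot G(v)],\qquad\alpha=\mathbb E_v|DG(v)^Tv|,\qquad\beta=\mathbb E_v\mathbb E_a|DG(v)^Ta|.
$$

*Then*

$$
\mathbb E_v|G-\bar G|\le2\beta,\qquad\mathbb E_v\big|v\cdot G(v)-v\cdot\bar G-c\big|\le2\kappa(\alpha+2\beta).\tag{4}
$$

*Proof.* Apply Thm. 1 to $a\cdot G$ and average over $a$. The left-hand side becomes $\kappa\,\mathbb E_v|G-\bar G|$ and the right-hand side becomes $2\kappa\beta$, which proves the first bound.

Next apply Thm. 1 to $f(v)=v\cdot(G(v)-\bar G)$. Its mean is $c$, and $\nabla f=\Pi(G-\bar G)+DG^Tv$. By the first bound, $\mathbb E_v|\nabla f|\le2\beta+\alpha$. ∎

For a GRP, Eq. (3) gives

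$$
\int\alpha\,\mathrm d\epsilon\le B,\qquad\int\beta\,\mathrm d\epsilon\le B.\tag{5}
$$

If $B\ll\sqrt d$, the component of $G$ along $v$ is therefore close to $v\cdot\bar G+c$. The first term is a random projection of a fixed vector, so it is nearly Gaussian. The second does not depend on $v$, so it cannot cancel the first.

## 4 SEPARATING FLOWS FROM REPARAMETERIZATIONS

We begin with Gaussians, for which all constants are explicit.

**Theorem 2 (A gap linear in the dimension).** *Let $d\ge5$ and $p(\cdot\,;\theta)=\mathcal N(0,\Sigma)$ with $\Sigma=(I+\theta\theta^T)^{-1}$. For $r>0$, put $\sigma=(1+r^2)^{-1/2}$ and $\lambda=(1-\sigma)^2/r^2$.*

*(i) The flow estimator*

$$
E=-(\theta\cdot x)\,\Sigma\,\nabla\phi(x),\qquad x\sim p,\tag{6}
$$

*is unbiased and has $V(S_r)\le r^2\sigma^2<1$. For $r\le1$, this bound is at most $6\lambda$.*

*(ii) Every GRP estimator has $V(S_r)\ge\lambda d/125$.*

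*(iii) The ordinary RP $g=\Sigma^{1/2}\epsilon$ has $V(S_r)\le\lambda(d+4)$.*

*(iv) For every ordinary RP, $B=r\sqrt{V(S_r)}$ satisfies*

$$
(\sigma\sqrt d+B)^2+\tfrac d{d-1}B^2\ge d-1+\sigma^2.
$$

*Proof.* (i) The fields $u_i=-(\theta\cdot x)\Sigma e_i$ satisfy

$$
\frac{\nabla_x\cdot(pu_i)}p=(\theta\cdot x)x_i-(\Sigma\theta)_i=-\partial_{\theta_i}\log p,
$$

so Eq. (1) with $q=p$ reduces to Eq. (6). Since $\Sigma\preceq I$, the second moment is at most $\mathbb E(\theta\cdot x)^2=r^2\sigma^2$. This equals $(1+1/\sigma)^2\lambda$, which is at most $6\lambda$ for $r\le1$.

(ii) Here $m=0$. Fix $\epsilon$. The symmetry $v\mapsto-v$ and the triangle inequality give

$$
\mathbb E_v|v\cdot\bar G+c|\ge\mathbb E_v|v\cdot\bar G|=\kappa|\bar G|.
$$

Combining this with both bounds in Eq. (4) yields

$$
\mathbb E_v|v\cdot G|\ge\kappa\big(\mathbb E_v|G|-2\alpha-6\beta\big).\tag{7}
$$

Now integrate over $\epsilon$. The left-hand side becomes $\mathbb E|v\cdot x|=\sigma\kappa M$, and $\mathbb E_v|G|$ becomes $\mathbb E|x|$. Up to a rotation, $x$ has the law of $\tilde Z=(\sigma Z_1,Z_2,\dots,Z_d)$, so

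$$
\mathbb E|x|\ge\mathbb E\,\frac{\tilde Z\cdot Z}{|Z|}=M\Big(1-\frac{1-\sigma}d\Big).
$$

Eqs. (5) and (7) now give $8B\ge(1-\sigma)(1-1/d)M$. Therefore

$$
V(S_r)\ge\frac{\lambda d\,(1-1/d)^3}{64}\ge\frac{\lambda d}{125}.
$$

Parts (iii) and (iv) are proved in App. A. ∎

The proof of (ii) only uses averages over a uniform $\theta=rv$, with the objective $v\cdot x$ or a random linear objective. The bound thus holds on average over the sphere. Since $r$ can be arbitrarily small, it also does not depend on poor conditioning.

As $d\to\infty$, part (iv) gives

$$
V(S_r)\ge(1-o(1))\,\frac{(\sqrt{2-\sigma^2}-\sigma)^2}{4r^2}\,d.
$$

The coefficient of $d$ is at least $\lambda/2$, and its ratio to $\lambda$ tends to 1 as $r\to0$. The square root is therefore nearly the best ordinary RP. For example, when $d=1000$ and $r=1$:

| Estimator | $V(S_1)$ |
|---|---|
| Flow in Eq. (6) | $\le0.5$ |
| Every ordinary RP | $\ge66$ |
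| Symmetric square root | $\le87$ |

**Characterizing the likelihoods that can be reparameterized accurately:** The family in Thm. 2 is the posterior of a standard Gaussian after one noisy observation of $\theta\cdot x$. More generally, let

$$
p(x;\theta)\propto\mathcal N(x;0,I_d)\,\ell(\theta\cdot x).\tag{8}
$$

We assume that $\ell$ is positive and $C^2$, that $\ell(t)\le Ce^{C|t|}$, and that $h=(\log\ell)'$ and $h'$ grow at most polynomially. Call $\ell$ a *mixture of exponentials* if $\ell(t)=\int e^{\zeta t}\pi(\mathrm d\zeta)$ for a nonnegative measure $\pi$.

**Theorem 3 (Dichotomy for Bayesian updates).** *Fix $\ell$ and $r>0$, and let $\Theta=\{\theta\in\mathbb R^d:|\theta|\le r\}$. Let $V_d$ be the infimum of $V(\Theta)$ over all GRP estimators for Eq. (8). The following hold with constants that depend only on $\ell$ and $r$.*

*(i) The flow $u_i=h(\theta\cdot x)e_i$ with $q=p$ has $V(\Theta)=O(1)$.*

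*(ii) If $\ell$ is a mixture of exponentials, then $V_d=O(1)$.*

*(iii) Otherwise, $V_d\asymp d$ as $d\to\infty$, and LR attains this order.*

*Proof.* See App. B. ∎

A mixture of exponentials is convex and log-convex. Under our assumptions, case (iii) therefore contains every bounded nonconstant likelihood, and every log-concave likelihood other than a single exponential. For logistic and probit observations, for instance, no reparameterization improves on the worst-case order of LR, while the flow gains a factor of order $d$.

**The largest possible gap:** No other Gaussian family gives a separation of larger order, however $u$ and $q$ are chosen.

**Theorem 4 (Matching upper bound).** *Let $\mathcal N(m(\theta),\Sigma(\theta))$ be a $C^1$ family on $\mathbb R^d$, with $\theta\in\mathbb R^k$ and $\Sigma\succ0$. Consider any estimator of the form in Eq. (1) that is unbiased for Lipschitz objectives, with $u$ and $q$ independent of $\phi$. At every $\theta$, the ordinary RP $g=m+\Sigma^{1/2}\epsilon$ satisfies*

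$$
V_{\rm RP}(\{\theta\})\le C\min(k,d)\,V_{\rm flow}(\{\theta\}),
$$

*where $C$ is an absolute constant.*

*Proof.* See App. C. ∎

When $\min(k,d)\ge5$, no other GRP can lower the order of this factor. To see this, place the family of Thm. 2 in the first $\min(k,d)$ coordinates of $\theta$ and $x$, and apply Thm. 2(ii) to the corresponding coordinates of $g$.

## 5 CONSEQUENCES FOR THE DESIGN OF ESTIMATORS

Two natural ways of avoiding Thm. 2 are to restrict the parameter range and to couple several samples. The same argument limits both. The proofs are in App. D.

**Case study 1 (Anchoring the sampler).** *In the family of Thm. 2, let $d\ge6$, and let $\Theta$ be a closed ball of radius $\rho\le1/2$ around a unit vector $\theta_0$. Every GRP estimator has*

$$
V(\Theta)\ge(d-1)\rho^2/3125,
$$

*and some ordinary RP has $V(\Theta)\le C(1+d\rho^2)$.*

A sampler can imitate the flow at one parameter value. However, its variance can stay bounded only within a distance of order $d^{-1/2}$ from that value.

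**Case study 2 (Coupled samples).** *In the family of Thm. 2, average $n$ ordinary RP estimators whose noise variables are coupled in any way that does not depend on $\theta$. The average has*

$$
V(S_r)\ge\lambda d/(250n).
$$

This covers antithetic sampling and randomized quasi-Monte Carlo. For $r\le1$, such methods need on the order of $d$ samples to match the guarantee of one sample of Eq. (6).

**Scope of the bounds:** The separation concerns guarantees that are uniform over objectives. A sampler tailored to one known objective can do better. The bounds do not cover control variates other than the mean baseline. They also do not cover averaging Eq. (2) over the preimage of $x$ under a non-invertible $g$, which produces a flow estimator that need not be the derivative of any sampler.

## 6 CONCLUSIONS

Probability flows can be more accurate than all generalized reparameterizations by a factor proportional to the dimension. The gap appears in a standard Gaussian family, has the largest order possible among Gaussians, and persists for the updates in Eq. (8) unless the likelihood is a mixture of exponentials. In these problems, searching over samplers and importance distributions cannot replace searching over flow fields.

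# Supplementary Materials

## A Ordinary reparameterizations of the Gaussian family

**Proof of Thm. 2(iii):** At $\theta=rv$ we have $g=\epsilon-(1-\sigma)(v\cdot\epsilon)v$. Write $a=\nabla\phi(g)$, so that $|a|\le1$. The tangential part of the estimator is

$$
-\frac{1-\sigma}r\big[(a\cdot v)\Pi\epsilon+(v\cdot\epsilon)\Pi a\big].
$$

By Cauchy–Schwarz, its norm is at most $\sqrt\lambda\,|\epsilon|$, so its second moment is at most $\lambda d$. The radial part is $-r\sigma^3(v\cdot\epsilon)(a\cdot v)$. Since $\sqrt\lambda=r\sigma^2/(1+\sigma)$, its second moment is at most $r^2\sigma^6\le4\lambda$. ∎

**Proof of Thm. 2(iv):** Regard $g$ as a function of $v$. Put $s=v\cdot g$ and $\bar g=\mathbb E_vg$. Linear objectives give $\mathbb E_\epsilon|Dg^Ta|^2\le B^2$ for all unit $v,a$.

Integration by parts on the sphere gives $\mathbb E_v\nabla s=(d-1)\mathbb E_v[sv]$. Since $\nabla s=g-sv+Dg^Tv$, it follows that

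$$
\bar g=d\,\mathbb E_v[sv]-\mathbb E_v[Dg^Tv].
$$

The functions $\sqrt d\,v_j$ are orthonormal, so $d\,|\mathbb E_v[sv]|^2\le\mathbb E_vs^2$. Using $\mathbb E_\epsilon s^2=\sigma^2$, we obtain

$$
(\mathbb E_\epsilon|\bar g|^2)^{1/2}\le\sigma\sqrt d+B.
$$

The smallest nonzero eigenvalue of the spherical Laplacian is $d-1$. Hence

$$
\mathbb E_\epsilon\mathbb E_v|g-\bar g|^2\le\frac{\mathbb E_\epsilon\mathbb E_v\|Dg\|_F^2}{d-1}\le\frac d{d-1}B^2.
$$

The claim follows from $\mathbb E_\epsilon|\bar g|^2+\mathbb E_\epsilon\mathbb E_v|g-\bar g|^2=\mathbb E|x|^2=d-1+\sigma^2$. ∎

## B Proof of the dichotomy

In this section, $C$ depends only on $\ell$ and $r$, and $\gamma$ is the standard normal density on $\mathbb R$.

### B.1 Upper bounds

For $\theta=|\theta|v$, write $x=Tv+\Pi Z$, where $T$ is independent of $Z$ and has density proportional to $\gamma(t)\ell(|\theta|t)$. Each moment of $T$, $h(\theta\cdot x)$ and $h'(\theta\cdot x)$ is bounded uniformly in $d$ and $\theta\in\Theta$.

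A centered 1-Lipschitz $\phi$ satisfies

$$
\mathbb E\phi^4\le C.\tag{9}
$$

Indeed, by Gaussian concentration, $|\phi-\mathbb E[\phi\mid T]|$ exceeds $t$ with probability at most $2e^{-t^2/2}$. Moreover, $\mathbb E[\phi\mid T]$ is a centered 1-Lipschitz function of $T$, so its absolute value is at most $|T|+\mathbb E|T|$.

**The flow:** Evaluate $h$ and $H=h'+h^2=\ell''/\ell$ at $\theta\cdot x$. Gaussian integration by parts gives $\mathbb E[xh]=\theta\,\mathbb EH$, so

$$
\nabla_\theta\log p=xh-\theta\,\mathbb EH,\qquad\frac{\nabla_x(ph)}p=\theta H-xh.
$$

Eq. (1) becomes

$$
E=h\,\nabla\phi+\theta\,(H-\mathbb EH)\,\phi.
$$

Its second moment is bounded by Eq. (9) and Cauchy–Schwarz, which proves (i). Similarly, $\mathbb E|\nabla_\theta\log p|^4\le Cd^2$, so LR has $V(\Theta)\le Cd$.

**Mixtures of exponentials:** The growth bound on $\ell$ forces $\pi$ to have bounded support. Take $\epsilon=(z,\zeta)$ with base measure $\mathrm dz\,\pi(\mathrm d\zeta)$, and set

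$$
g=z+\zeta\theta,\qquad q=w\propto\mathcal N(z;0,I)\,e^{\zeta^2|\theta|^2/2}.
$$

Completing the square shows that $g$ has the law in Eq. (8). The estimator is $\zeta\nabla\phi+(\zeta^2-\mathbb E\zeta^2)\theta\,\phi$. Its second moment is bounded, which proves (ii).

### B.2 Lower bound

Suppose that $\ell$ is not a mixture of exponentials, and work on $S_r$ with $d\ge5$. Let $m=\mathbb ET$, and let $\mu$ be the law of $T-m$. Neither depends on $d$. Let $\mathcal T$ be the set of compactly supported $C^1$ functions with $|f'(t)|\le1$ and $|f(t)-tf'(t)|\le1$ for all $t$. Define

$$
\delta=\inf_\nu\ \sup_{f\in\mathcal T}\Big|\int f\,\mathrm d\mu-\int f\,\mathrm d(\gamma*\nu)\Big|,
$$

where $\nu$ ranges over probability measures on $\mathbb R$.

**Step 1: $\delta>0$.** Suppose not. A minimizing sequence has a subsequence converging vaguely to a measure $\nu$ of mass at most 1. Every compactly supported $C^1$ function $f$ is a multiple of a member of $\mathcal T$, and $f*\gamma$ vanishes at infinity. Thus $\mu=\gamma*\nu$. Let $\tilde\nu$ be $\nu$ shifted by $m$. Dividing the density of $T$ by $\gamma$ gives

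$$
\ell(rt)\propto\int e^{\zeta t-\zeta^2/2}\,\tilde\nu(\mathrm d\zeta),
$$

which is a contradiction.

**Step 2: the weights are nearly constant.** Take any GRP, with $G$ and $B$ as in Sec. 2.2. For each $\epsilon$, put $\bar w=\mathbb E_vw$ and $b=|\bar G|/\sqrt d$. Note that $\int\bar w\,\mathrm d\epsilon=1$.

The vector $y=x-mv$ satisfies

$$
\mathbb E\big||y|-\sqrt d\big|\le d^{-1/2}\,\mathbb E\big||y|^2-d\big|\le C.
$$

Since $|G|=w|g-mv|$, Eqs. (4) and (5) give

$$
\eta:=\int\mathbb E_v|w-b|\,\mathrm d\epsilon\le\frac{\mathbb E\big||y|-\sqrt d\big|+\int\mathbb E_v|G-\bar G|\,\mathrm d\epsilon}{\sqrt d}\le\frac{C+2B}{\sqrt d}.\tag{10}
$$

Consequently, $\int|\bar w-b|\,\mathrm d\epsilon\le\eta$ and $\int\mathbb E_v|w-\bar w|\,\mathrm d\epsilon\le2\eta$.

**Step 3: extracting a convolution.** For $f\in\mathcal T$, put $F(w,s)=wf(s/w)$ for $w>0$, and $F(0,s)=0$. The conditions defining $\mathcal T$ make $F$ 1-Lipschitz in each argument. By the definition of a GRP,

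$$
\int f\,\mathrm d\mu=\int\mathbb E_vF(w,\,v\cdot G)\,\mathrm d\epsilon.
$$

Write $\bar G=\sqrt d\,b\,e$ with $e$ a unit vector. We make four successive replacements on the right-hand side.

1. Replace the first argument by $\bar w$. The error is at most $2\eta$.
2. Replace $v\cdot G$ by $\sqrt d\,b\,(v\cdot e)+c$. By Eqs. (4) and (5), the error is at most $6\kappa B$.
3. Replace $b$ by $\bar w$. The error is at most $\kappa\sqrt d\,\eta\le\eta$.
4. Replace $\sqrt d$ by an independent copy of $|Z|$. The error is at most $\kappa\,\mathbb E\big||Z|-\sqrt d\big|\le C/\sqrt d$.

For each $\epsilon$, the variable $|Z|(v\cdot e)$ is standard normal. The resulting expression is therefore

$$
\int_{\bar w>0}\bar w\ \mathbb Ef(Z_1+c/\bar w)\,\mathrm d\epsilon=\int f\,\mathrm d(\gamma*\nu),
$$

where $\nu$ is the law of $c/\bar w$ under the density $\bar w$. This $\nu$ does not depend on $f$. Adding the errors and using Eq. (10) gives $\delta\le(12B+C)/\sqrt d$, so

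$$
r\sqrt{V(S_r)}\ge\frac{\delta\sqrt d}{12}-C.
$$

Together with the LR bound, this proves (iii). ∎

## C Proof of the upper bound for all Gaussian families

Fix $\theta$, and put $V=V_{\rm flow}(\{\theta\})$, $y=x-m$ and $R=\mathbb E_p|y|$. Let $W_i$ be the supremum of $|\partial_{\theta_i}\mathbb E_p\phi|$ over 1-Lipschitz $\phi$. Centering $\phi$ does not change this derivative.

**A lower bound for the flow:** We claim that

$$
\sum_iW_i^2\le\min(k,112d)\,V.\tag{11}
$$

Unbiasedness gives $W_i^2\le V$, which proves the bound $kV$.

For the other bound, write the estimator as $U^T\nabla\phi+\psi\phi$, with $U(x)\in\mathbb R^{d\times k}$ and $\psi(x)\in\mathbb R^k$. Apply it to the centered versions of $\sin(\omega x_j)/\omega$ and $\cos(\omega x_j)/\omega$. As $\omega\to\infty$, the sum of the two squared norms tends pointwise to $|U^Te_j|^2$. By Fatou's lemma, $\mathbb E_q|U^Te_j|^2\le2V$, and so $\mathbb E_q\|U\|_F^2\le2dV$.

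Applying the estimator to $y_j$ and to $|y|-R$, the triangle inequality now gives

$$
\mathbb E_q[|\psi|^2y_j^2]\le6V,\qquad\mathbb E_q[|\psi|^2(|y|-R)^2]\le6dV.
$$

A centered 1-Lipschitz function is bounded in absolute value by $|y|+R\le2|y|+\big||y|-R\big|$. Therefore

$$
\sum_iW_i^2\le2\,\mathbb E_q\big[\|U\|_F^2+|\psi|^2(|y|+R)^2\big]\le2(2+54)\,dV,
$$

which proves Eq. (11).

**An upper bound for the square root:** Let a dot denote $\partial_{\theta_i}$, and put $S=\Sigma^{1/2}$. Let $A$ be the symmetric solution of $A\Sigma+\Sigma A=\dot\Sigma$. The field $\dot m+Ay$ solves the transport equation, so

$$
\partial_{\theta_i}\mathbb E_p\phi=\mathbb E_p[(\dot m+Ay)\cdot\nabla\phi].
$$

Put $\tau^2=\mathbb E_p|Ay|^2$. In an eigenbasis of $S$, with eigenvalues $s_j$,

$$
\|\dot S\|_F^2=\sum_{j,l}\frac{\dot\Sigma_{jl}^2}{(s_j+s_l)^2}\le\sum_{j,l}\frac{\dot\Sigma_{jl}^2}{s_j^2+s_l^2}=2\tau^2.\tag{12}
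$$

Linear objectives give $|\dot m|\le W_i$. We next show that $\tau\le16W_i$, where we may assume $\tau>0$. Let $A=A_+-A_-$ be the decomposition into positive and negative parts, and let $K=5\tau$. Define

$$
\phi_\pm(y)=\inf_z\Big\{\tfrac12z^TA_\pm z+K|y-z|\Big\},\qquad\phi=\phi_+-\phi_-.
$$

Each $\phi_\pm$ is even and $K$-Lipschitz. By convexity, it equals $\frac12y^TA_\pm y$ wherever $|A_\pm y|\le K$. Since $|A_\pm y|\le|Ay|$, we have $\nabla\phi=Ay$ on $\{|Ay|<K\}$. Also, $\mathbb E_p\nabla\phi=0$ by symmetry. Using the Gaussian moment bound $\mathbb E_p|Ay|^4\le3\tau^4$, we get

$$
\partial_{\theta_i}\mathbb E_p\phi\ge\tau^2-\mathbb E_p\big[(|Ay|^2+2K|Ay|)\,1_{|Ay|\ge K}\big]\ge\tau^2-\frac{9\tau^4}{K^2}=\frac{16}{25}\tau^2.
$$

As $\phi$ is $10\tau$-Lipschitz, this gives $\tau\le16W_i$. Finally, by Eq. (12),

$$
V_{\rm RP}(\{\theta\})\le\sum_i\big(|\partial_{\theta_i}m|^2+\|\partial_{\theta_i}S\|_F^2\big)\le513\sum_iW_i^2.
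$$

Eq. (11) completes the proof. ∎

## D Derivations for the case studies

### D.1 Anchoring the sampler

**Lower bound:** Restrict to $\theta=\theta_0+\rho v$, with $v$ a unit vector in $\theta_0^\perp$, and project $g$ onto $\theta_0^\perp$. The projected sample has law $\mathcal N(0,I-(1-\sigma^2)vv^T)$ in dimension $d-1$, where now $1-\sigma^2=\rho^2/(2+\rho^2)$. The proof of Thm. 2(ii) used only this form of the law and the radius of the parameter sphere. Since $1-\sigma\ge\rho^2/5$, it gives

$$
V(\Theta)\ge\frac{(1-\sigma)^2(d-1)}{125\rho^2}\ge\frac{(d-1)\rho^2}{3125}.
$$

**Upper bound:** With $\Sigma_0=\Sigma(\theta_0)$, define

$$
L=\big(I-\Sigma_0(\theta-\theta_0)\theta_0^T\big)\Sigma_0^{1/2},\qquad Q=L^{-1}\Sigma L^{-T},\qquad g=LQ^{1/2}\epsilon.
$$

For standard Gaussian $\epsilon$, we have $g\sim\mathcal N(0,\Sigma)$. On $\Theta$, the operator norms of $L^{\pm1}$, of $Q^{\pm1}$ and of the second derivatives of $Q$ in unit directions are bounded by absolute constants.

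Each $\partial_{\theta_i}L$ has rank 1 and each $\partial_{\theta_i}\Sigma$ has rank at most 2, so $\partial_{\theta_i}Q$ has rank at most 4. It vanishes at $\theta_0$, because $LL^T$ and $\Sigma$ agree to first order there. Hence $\|\partial_{\theta_i}Q\|_F\le C\rho$. The first identity in Eq. (12), applied to $Q$, then gives $\|\partial_{\theta_i}Q^{1/2}\|_F\le C\rho$.

Differentiating $Q^{1/2}$ therefore contributes a term with second moment at most $Cd\rho^2$. Differentiating $L$ contributes $-(\theta_0^T\Sigma_0^{1/2}Q^{1/2}\epsilon)\,\Sigma_0\nabla\phi$, whose second moment is at most $C$. ∎

### D.2 Coupled samples

Regard the samples $g_1,\dots,g_n$ as functions of $v$ and a common noise variable $\epsilon$. For a unit vector $a$, the objectives $\sin(\omega a\cdot x)/\omega$ and $\cos(\omega a\cdot x)/\omega$ give

$$
\mathbb E_\epsilon\Big|\sum_je^{\mathrm i\omega a\cdot g_j}Dg_j^Ta\Big|^2\le2n^2r^2V(S_r).
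$$

Average the integrand over $\omega\in(0,\Omega)$ and let $\Omega\to\infty$. Only pairs with $a\cdot g_j=a\cdot g_l$ survive. For almost every $a$, these are the pairs with $g_j=g_l$. Two $C^1$ maps have equal derivatives almost everywhere on the set where they agree, so the surviving cross terms are nonnegative for almost every $(v,a,\epsilon)$. Fatou's lemma gives

$$
\frac1n\sum_j\mathbb E_\epsilon|Dg_j^Ta|^2\le2nr^2V(S_r)
$$

for almost every $v$ and $a$. A second application of Fatou's lemma extends this to every $a$, for almost every $v$.

Choosing $j$ uniformly at random defines an ordinary RP. For almost every $v$, it satisfies the bound in Eq. (3) with $B=r\sqrt{2nV(S_r)}$. This suffices for Eq. (5), so the proof of Thm. 2(ii) gives $2nV(S_r)\ge\lambda d/125$. ∎
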